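\documentclass[10pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\bar{\mathbb{P}}_T}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\qm}{q_{\max}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Flow-Level Stability of Back-Pressure with End-to-End Windows: Logarithmic versus Linear Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ghaderi, Ji and Srikant showed that back-pressure with logarithmic weights is flow-level stable under window flow control, provided that a window reopens when a packet leaves the ingress queue. A TCP window reopens only when the destination acknowledges the packet. We ask whether this difference matters, in a lossless network with centralized scheduling where acknowledgments return after a fixed delay. For the classical linear weights it costs a factor equal to the hop count. With per-flow queues, one-packet windows, geometric file sizes and fixed routes of at most $L$ hops, the fraction of the capacity region guaranteed over all networks falls from $1$ to exactly $1/L$. The upper bound extends to bounded nondecreasing windows and to any file size distribution with a large enough mean. For logarithmic weights it costs nothing. Under i.i.d.\ arrivals strictly inside the capacity region, the MAC queues and the number of files are stable for arbitrary positive windows, adaptive routing, and all file size distributions with finite mean.
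\end{abstract}

\section{Introduction}
The back-pressure algorithm of Tassiulas and Ephremides \cite{TE} stabilizes a multihop network throughout the interior of its capacity region when packets arrive exogenously. In a data network it is files that arrive, and a transport protocol decides when their packets become visible to the scheduler. Stability of the combined system is called \emph{flow-level stability}. It has been established for congestion controllers derived from $\alpha$-fair utilities; see, e.g., \cite{LSS,MS}.

Ghaderi, Ji and Srikant \cite{GJS} showed that such controllers are not needed. If the weight of a link is the difference of the logarithms of its MAC-layer queue lengths, then any mechanism with bounded positive windows is stable, for file sizes that are bounded or are mixtures of geometric distributions. Their windows are \emph{ingress-clocked}: a packet is replaced as soon as it leaves the first queue of its route. A file therefore stays visible at its source until its last packet has left, and their proof rests on this fact. They suggest that control based on the ingress queue matters more for stability than $\alpha$-fairness does.

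The windows of TCP, however, are \emph{ACK-clocked}: a packet is replaced only after it has been delivered and acknowledged. The whole window of a file may then be waiting inside the network. Moreover, each delivery creates a new packet at the source, which the link weights do not take into account. \emph{Can congestion control and scheduling still be designed separately when windows are clocked end to end?} We show that the answer depends on the weight function.
\begin{itemize}
\item \emph{Logarithmic weights keep the whole capacity region} (Theorem \ref{th:log}). It suffices that every unfinished file has a packet somewhere in the network, or had one delivered recently. Windows may be unbounded, routing may be adaptive, and the i.i.d.\ traffic needs only a finite mean. The MAC queues and the number of files are then stable. If routing is acyclic and slots without arrivals have positive probability, the total backlog is stable too.
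\item \emph{Linear weights lose a factor equal to the hop count} (Theorems \ref{th:upper} and \ref{th:lower}). Consider per-flow queues, fixed routes of at most $L$ hops, one-packet windows, geometric file sizes, and file arrivals with finite variance. Classical back-pressure attains the whole region under ingress clocking. Under ACK clocking, its worst-case fraction of the region is exactly $1/L$.
\end{itemize}
In the second setting, the logarithm is thus unnecessary for the windows of \cite{GJS}, but gains a factor of $L$ in the worst case for end-to-end windows.

To prove the first result, we charge the unsent part of a file according to the longest queue that the file has met. Back-pressure forwards packets only to shorter queues, so this charge rises only when a queue grows. When a queue grows from $x$ to $x+1$, at most $O(x)$ files are affected, and a logarithmic charge rises by $O(1/x)$. The loss in the second result comes from positive feedback. Serving a route can increase its linear weight, so the scheduler stays with the route after the route can no longer use most of the service.

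We now comment on related work. Seferoglu and Modiano \cite{SM} observed that, among a fixed set of TCP flows, back-pressure can starve a flow whose window is small. They proposed a modified weight, with theorems for exogenous arrivals and for non-TCP flow control. The loss found here is one of total throughput, and it occurs even when all windows are equal. Sources with one packet in flight were studied by Walton \cite{W}, in queueing networks without back-pressure. Max-weight scheduling is known to fail when each transient flow has its own fading channel \cite{VBS}, and in multihop networks when queue differentials are not used \cite{BDW}. Our example has constant channels and uses differentials, although it shares with \cite{BDW} the feature that the scheduler ignores one consequence of service. General file sizes have been treated for bandwidth-sharing models, which have no packet queues \cite{B,PTFA}. The picture of packets moving downhill in a potential is familiar from \cite{AL}, and the role of the queue profile along a back-pressure route from \cite{BSS}. We know of no earlier flow-level stability theorem, or sharp capacity bound, for back-pressure with ACK-clocked windows.

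Section \ref{sec:model} gives the model and Section \ref{sec:alg} the algorithm. Logarithmic weights are treated in Section \ref{sec:log} and linear weights in Section \ref{sec:lin}. Section \ref{sec:con} concludes. Two lemmas are proved in the appendices.

\section{System Model}\label{sec:model}
\subsection*{Model of the network and routing}
Time is slotted and the network starts empty. The feasible link rates form a finite set $\cR$ of nonnegative integer vectors. We assume that $\cR$ is closed under decreasing coordinates and that every link has a positive rate in some element of $\cR$. Let $r$ be the largest sum of the coordinates of an element of $\cR$.

Nodes keep one MAC queue per destination. We number all these queues $1,\dots,I$. Let $q_i(t)$ be the length of queue $i$ at the beginning of slot $t$, and let $\qm(t)=\max_iq_i(t)$. Each destination has a set of links that its packets may use. Such a link defines an \emph{arc} $e=(i,j)$ between the two queues for that destination at its ends. If the link ends at the destination we put $j=0$, with $q_0\equiv0$. Every link carries at least one arc, and from every queue some path of arcs leads to $0$. Routing is \emph{fixed} if each queue has one outgoing arc, and \emph{acyclic} if the arcs contain no directed cycle. Neither is assumed unless stated.

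\subsection*{Model of traffic}
We identify a source $s$ with its ingress queue, which may also hold relayed packets. In each slot a finite batch of files arrives, each file with a source and a positive integer size. The batches are i.i.d.\ over time. Let $A_s(t)$ be the number of packets that batch $t$ brings to source $s$, and let $A(t)=\sum_sA_s(t)$. We assume that $\rho_s=\E[A_s(t)]$ is finite, so that
\begin{equation}\label{eq:tail}
\eta(b):=\E\big[A(t)\one\{A(t)>b\}\big]\to0\quad\text{as }b\to\infty .
\end{equation}
The mean file size is $\E[A(t)]$ divided by the mean number of files in a batch. Put $\rho_i=0$ if queue $i$ is not a source.

As in \cite{NMR,GJS}, the capacity region $\cC$ consists of the loads $\rho\ge0$ for which there are arc rates $\mu_e\ge0$, with link totals in the convex hull of $\cR$, such that
\[
\rho_i+\sum_{e\text{ into }i}\mu_e\le\sum_{e\text{ out of }i}\mu_e,\qquad 1\le i\le I .
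\]

\subsection*{Model of the Transport layer}
A packet is \emph{held} until it is injected into its ingress queue. A file is \emph{active} until all its packets are delivered. Let $N(t)$ be the number of active files and $Q(t)$ the number of undelivered packets, held or not. Packets are never lost. Acknowledgments (ACKs) use no link capacity and have a fixed delay of $\tau\ge0$ slots. The events of slot $t$ occur in this order:
\begin{enumerate}
\item The scheduled packets are transmitted.
\item The packets delivered in slot $t-\tau$ are acknowledged.
\item New files arrive.
\item Files inject packets.
\end{enumerate}
Under window flow control, file $f$ injects until it has at least $\mathcal W_f(t)\ge1$ outstanding packets, or has no held packet left. With \emph{ingress clocking}, an injected packet is outstanding until it first leaves the ingress queue. With \emph{ACK clocking}, it is outstanding until it is acknowledged. Both mechanisms satisfy the following condition.

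\medskip
\noindent\textbf{Condition (A).} At the beginning of each slot, every active file has a packet in some MAC queue, or had a packet delivered in one of the previous $\tau$ slots.
\medskip

\noindent At most $r$ packets are delivered per slot, so (A) implies
\begin{equation}\label{eq:N}
N(t)\le I\qm(t)+r\tau .
\end{equation}
Unless stated otherwise, injections, tie-breaking and the order of service within queues may depend on the entire past, including the sizes of the files present. They may not depend on future arrivals.

\subsection*{Notion of stability}
For events $\mathcal E(t)$, write $\Pb(\mathcal E)=\frac1T\sum_{t=0}^{T-1}\mathbb P(\mathcal E(t))$. Following \cite{NMR}, we call a process $X(t)$ \emph{stable} if
\[
\lim_{b\to\infty}\limsup_{T\to\infty}\Pb(X>b)=0 .
\]
The system is \emph{idle} when $Q(t)=0$ and no ACK is pending.

\section{Description of the Scheduling Algorithm}\label{sec:alg}
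Let $g:[0,\infty)\to[0,\infty)$ be strictly increasing and unbounded, with $g(0)=0$. In each slot the scheduler proceeds as follows.
\begin{itemize}
\item Arc $e=(i,j)$ gets the weight $w_e=g(q_i)-g(q_j)$. The weight $w_l$ of link $l$ is the largest weight of its arcs.
\item A vector $x\in\cR$ maximizing $\sum_lx_lw_l$ is chosen, with $x_l=0$ whenever $w_l\le0$.
\item Each link gives its rate to one of its arcs of largest weight. A queue with too few packets for the rates of its arcs sends all the packets it has.
\end{itemize}
Let $z_e(t)$ be the number of packets actually sent over arc $e$. Note that $z_{(i,j)}(t)>0$ implies $q_i(t)>q_j(t)$.

Classical back-pressure has \emph{linear} weights, $g(x)=x$. We say that $g$ is \emph{log-type} if, for some $\gamma>0$,
\begin{equation}\label{eq:logtype}
g(y)-g(x)\le\gamma\log\frac{1+y}{1+x},\qquad 0\le x\le y .
\end{equation}
This covers $\log(1+x)$. It also covers the increasing unbounded functions $\log(1+x)/h(x)$ of \cite{GJS}, where $h$ is increasing, with $\gamma=1/h(0)$. A log-type function is $\gamma$-Lipschitz and satisfies $g(x+1)-g(x)\le\gamma/(x+1)$.

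The next lemma is the usual back-pressure estimate (cf.\ \cite{TE,GJS}), and holds for every $g$. It is proved in Appendix \ref{app:weight}.
\begin{lemma}\label{lem:weight}
If $\qm>0$, at least one packet is transmitted. If $(1+\epsilon)\rho\in\cC$ with $\epsilon>0$, then in every slot
\[
\sum_s\rho_sg(q_s)-\sum_ez_ew_e\le rg(r)-c\,g(\qm),\qquad c:=\frac{\epsilon}{(1+\epsilon)I}.
\]
\end{lemma}

\section{System Stability under Logarithmic Weights}\label{sec:log}
\begin{theorem}\label{th:log}
Let $g$ be log-type, let the Transport layer satisfy (A), and let $(1+\epsilon)\rho\in\cC$ for some $\epsilon>0$.
\begin{itemize}
\item[(i)] The processes $\qm(t)$ and $N(t)$ are stable.
\item[(ii)] If in addition routing is acyclic and $\mathbb P(A(t)=0)>0$, then $Q(t)$ is stable and $\liminf_T\Pb(\mathrm{idle})>0$.
\end{itemize}
\end{theorem}
\begin{remark}
If the system is a countable Markov chain with a single idle state, part (ii) implies that this state is positive recurrent.
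\end{remark}
The proof in \cite{GJS} bounds the expected backlog of a source by a constant times its ingress queue. Condition (A) supplies no such bound, since the packets of a source may be waiting on one path while its ingress queue drains along another. We therefore follow each file through the network.

\subsection*{Levels of files}
Fix an integer $M\ge1$. A file is \emph{light} if its batch has $A(t)\le M$, and \emph{heavy} otherwise. Let $U_f\le M$ be the number of held packets of a light file $f$. Let $Z$ be the total number of held packets of heavy files.

A light file is \emph{attached} to its ingress queue and to every queue that contains one of its packets. For the analysis only, each active light file has an integer \emph{level} $\ell_f$. At the beginning of every slot, the levels will satisfy
\begin{equation}\label{eq:level}
q_i\le\ell_f\le\qm\quad\text{whenever $f$ is attached to queue $i$.}
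\end{equation}
To define them, we replay slot $t$ in the following steps, which lead to the true state at time $t+1$.
\begin{itemize}
\item[(a)] Remove the transmitted packets from their sending queues.
\item[(b)] Add the new files, with all their packets held. A new light file of source $s$ gets level $q_s(t)$.
\item[(c)] Add the transmitted packets that were not delivered to their receiving queues, one at a time.
\item[(d)] Perform the injections of light files, one at a time.
\item[(e)] Perform the injections of heavy files, one at a time.
\item[(f)] Discard the finished files, and replace each $\ell_f$ by $\min\{\ell_f,\qm(t+1)\}$.
\end{itemize}
We call the addition of one packet to a queue in (c), (d) or (e) a \emph{push}. After a push that takes a queue from length $x$ to $x+1$, every light file now attached to that queue has its level replaced by $\max\{\ell_f,x+1\}$. This maintains the left inequality of (\ref{eq:level}) at every step, and (f) restores the right one.

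The following lemma is the key to the proof.
\begin{lemma}\label{lem:lift}
The level changes caused by one push increase $\sum_fU_fg(\ell_f)$ by at most
\[
C_0:=M\gamma(I+r\tau+M+r).
\]
\end{lemma}
\begin{proof}
Let the push take queue $j$ from $x$ to $x+1$. We first count the light files of level at most $x$. At most $M$ of them are new. Each of the others had level at most $x$ at the beginning of the slot, since levels do not decrease before step (f). By (A) and (\ref{eq:level}), it then had a packet in a queue of length at most $x$, or had a packet delivered in the previous $\tau$ slots. The count is therefore at most $Ix+r\tau+M$.

A file that was attached to $j$ before the push is raised only if its level is exactly $x$. The total increase due to such files is at most
\[
(Ix+r\tau+M)\,M\,\frac{\gamma}{x+1}\le M\gamma(I+r\tau+M).
\]
The only file that can become newly attached is the owner of a packet sent over an arc $(i,j)$, in step (c). Its level is at least $q_i(t)>q_j(t)$, while $x+1\le q_j(t)+r$. So its level rises by at most $r$, which costs at most $M\gamma r$.
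\end{proof}

\subsection*{Lyapunov analysis}
Put $C_1=C_0+1$ and $G(x)=\sum_{k=1}^x(g(k)+1)$, and define
\[
V=\sum_iG(q_i)+\sum_{f\text{ light}}U_f\big(g(\ell_f)+C_1\big).
\]
At every step of the replay, $V$ is at least the length of the longest queue. By Lemma \ref{lem:lift}, a push at length $x$ increases $V$ by at most $g(x+1)+C_1$, before any decrease of $U_f$ is counted. The first four steps thus have the following effects.
\begin{itemize}
\item In (a), each packet removed from queue $i$ decreases $V$ by at least $g(q_i(t))-\gamma r$.
\item Step (b) increases $V$ by at most $\sum_sA_s(t)\big(g(q_s(t))+C_1\big)$.
\item In (c), each packet added to queue $j$ increases $V$ by at most $g(q_j(t))+\gamma r+C_1$.
\item Step (d) does not increase $V$. Indeed, after a push at length $x$ the injecting file has $\ell_f\ge x+1$, so reducing $U_f$ by one releases at least $g(x+1)+C_1$.
\end{itemize}
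Let $V'$ be the value of $V$ after step (d), and let $\E_t$ denote expectation given the history up to the beginning of slot $t$. Adding these bounds gives
\[
V'-V(t)\le\sum_sA_s(t)\big(g(q_s(t))+C_1\big)-\sum_ez_e(t)w_e(t)+r(2\gamma r+C_1).
\]
By Lemma \ref{lem:weight}, there is a constant $C_2$, depending on $M$, such that
\begin{equation}\label{eq:light}
\E_t[V'-V(t)]\le C_2-c\,g(\qm(t)).
\end{equation}

Heavy files may inject just when the queues are longest. To control them, we rescale $V$ so that each such injection costs at most one unit. For $B\ge\gamma+C_1$, let
\[
\Psi(v)=\int_0^v\frac{du}{B+g(u)},\qquad \Lambda=\Psi(V)+Z .
\]
The function $\Psi$ is increasing and concave. If an injection in step (e) occurs when $V=v$, the queue has length $x\le v$. Hence $V$ increases by at most $g(v)+\gamma+C_1\le B+g(v)$, and $\Psi(V)$ increases by at most $1$. At the same time $Z$ decreases by $1$. So step (e) does not increase $\Lambda$, and neither does step (f). Step (b) adds $A(t)\one\{A(t)>M\}$ to $Z$. Concavity and (\ref{eq:light}) now give
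\begin{equation}\label{eq:drift}
\E_t[\Lambda(t+1)]-\Lambda(t)\le\eta(M)+\frac{C_2-c\,g(\qm(t))}{B+g(V(t))}.
\end{equation}

By (\ref{eq:N}) and (\ref{eq:level}), at the beginning of a slot we have $1+V\le C_3(1+\qm)(1+g(\qm))$ for a constant $C_3$. Then (\ref{eq:logtype}) yields
\[
g(V)\le g(\qm)+\gamma\log\big(C_3(1+g(\qm))\big).
\]
Since $g$ is unbounded, there is a $b=b(M,B)$ such that $B+g(V)\le2g(\qm)$ whenever $\qm>b$. The right side of (\ref{eq:drift}) is therefore at most
\[
\eta(M)+C_2/B-\tfrac c2\one\{\qm(t)>b\}.
\]
As $\Lambda(0)=0$ and $\Lambda\ge0$, each $\Lambda(t)$ is integrable by induction. Summing over $t<T$, we obtain
\[
\Pb(\qm>b)\le\frac2c\Big(\eta(M)+\frac{C_2}{B}\Big)\quad\text{for all }T .
\]
By (\ref{eq:tail}), the right side can be made arbitrarily small by choosing first $M$ and then $B$. Together with (\ref{eq:N}), this proves part (i).

A bounded number of files could still contain an unbounded number of packets. The next lemma, proved in Appendix \ref{app:work}, deals with this and completes the proof of Theorem \ref{th:log}.
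\begin{lemma}\label{lem:work}
Suppose that (A) holds, routing is acyclic and $\mathbb P(A(t)=0)>0$. If $N(t)$ is stable, then $Q(t)$ is stable and $\liminf_T\Pb(\mathrm{idle})>0$.
\end{lemma}

\section{Throughput under Linear Weights}\label{sec:lin}
In this section $g(x)=x$, routing is fixed, and the sources have distinct destinations, so that each source has its own queues. Let $q_{s,1},q_{s,2},\dots$ be the queue lengths along route $s$, starting at the ingress, with the value $0$ at the destination. Let $z_{s,i}$ be the number of packets sent over hop $i$, and let $w_{s,i}=q_{s,i}-q_{s,i+1}$. Packets leave the $i$th queue, and enter the next one, only through hop $i$. Hence
\begin{equation}\label{eq:profile}
w_{s,i}(t+1)\ge\begin{cases}w_{s,i}(t)&\text{if }w_{s,i}(t)\le0,\\ 1-2z_{s,i}(t)&\text{if }w_{s,i}(t)\ge1.\end{cases}
\end{equation}

\subsection{Instability above the Fraction $1/L$}
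\begin{theorem}\label{th:upper}
For every $L\ge2$, $\tau\ge0$ and $\epsilon>0$, there are a constant $m_0$ and a network of disjoint $L$-hop routes with the following properties.
\begin{itemize}
\item[(i)] The load $\rho_s\equiv1$ belongs to $\cC$.
\item[(ii)] Let the weights be linear and the windows ACK-clocked. Suppose that the window of a file never decreases and never exceeds $\mathcal W$, and that the mean file size is at least $m_0\mathcal W$. If $\rho_s\equiv\lambda$ with $1/L+\epsilon<\lambda\le1$, then $\liminf_{t\to\infty}N(t)/t>0$ almost surely.
\end{itemize}
\end{theorem}
The theorem covers fixed windows, and windows that grow up to a receiver limit, as those of loss-based TCP do in the absence of losses and timeouts. It holds for every tie-breaking rule and every order of service.

\subsection*{The network}
Take an integer $n\ge\tau+1$, and put
\[
\nu_i=in^2+n\quad(1\le i\le L),\qquad K=\nu_L,\qquad H=\sum_{i<L}\nu_i .
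\]
There are $K$ disjoint routes of $L$ hops. Every hop except the last one of a route has a private channel of rate $1$. A shared channel can be given to one route at a time, and adds $\nu_i$ to the rate of its $i$th hop. Formally, $\cR$ consists of the nonnegative integer vectors dominated by one of the vectors
\[
x^{\sigma}_{s,i}=\one\{i<L\}+\nu_i\one\{s=\sigma\},\qquad 1\le\sigma\le K .
\]
The average of these $K$ vectors gives every hop a rate of at least $1$. This proves part (i) of the theorem.

Define the weight of route $s$ by $Y_s=\sum_i\nu_iw_{s,i}^+$. The best schedule dominated by $x^\sigma$ has weight $\sum_s\sum_{i<L}w_{s,i}^++Y_\sigma$. Thus the schedule in slot $t$ is dominated by $x^\sigma$ for a route $\sigma=\sigma(t)$ that maximizes $Y_\sigma(t)$. We call this route \emph{selected}. No other route delivers packets in that slot.

Summation by parts gives
\begin{equation}\label{eq:parts}
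\sum_i\nu_iw_{s,i}=(n^2+n)q_{s,1}+n^2\sum_{i\ge2}q_{s,i}.
\end{equation}
A packet is thus worth slightly more at the ingress than elsewhere, and ACK clocking turns each delivery into a new packet at the ingress. The selected route therefore gains weight as long as it delivers faster than its first hop sends. It tends to keep the shared channel after its downstream queues have drained, when it delivers only about $n^2$ packets per slot instead of about $Ln^2$. The next proposition makes this precise on every sample path.

\subsection*{A key proposition}
Let $D(T)$ be the number of packets delivered, and $F(T)$ the number of files that arrive, in slots $0,\dots,T-1$.
\begin{proposition}\label{prop}
With ACK-clocked windows that are nondecreasing and at most $\mathcal W$, every sample path satisfies
\[
D(T)\le\big(n^2+n+\tau+1+H/n\big)T+(n+1)\mathcal W F(T).
\]
\end{proposition}
\begin{proof}
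Let $y_s$ be the number of delivered but unacknowledged packets of route $s$ at the beginning of a slot. Define
\[
S_s=(n^2+n)(q_{s,1}+y_s)+n^2\sum_{i\ge2}q_{s,i},\qquad
J_s=\sum_{i<L}\nu_i(-w_{s,i}-1)^+,\qquad X_s=S_s+J_s .
\]
For every $w$ we have $w^+-1\le w+(-w-1)^+\le w^+$, and $w_{s,L}\ge0$. So (\ref{eq:parts}) gives
\begin{equation}\label{eq:XY}
X_s\ge Y_s-H\ \text{ for all }s,\qquad X_s\le Y_s\ \text{ if }y_s=0 .
\end{equation}
Let $P$ be the sum of the $\tau+1$ largest values among $X_1,\dots,X_K$, and let $\Phi=P-\sum_sJ_s$. We write $\Delta$ for the increment over slot $t$.

\emph{Step 1: the selected route is nearly among the largest.} At most $\tau$ routes have $y_s>0$, since only one route delivers in each slot. Hence one of the $\tau+1$ routes that make up $P$, say $s'$, has $y_{s'}=0$. By (\ref{eq:XY}),
\[
X_\sigma\ge Y_\sigma-H\ge Y_{s'}-H\ge X_{s'}-H .
\]
If $\sigma$ is not one of those $\tau+1$ routes, substitute it for $s'$. We obtain a set $\cT\ni\sigma$ of $\tau+1$ routes with $\sum_{s\in\cT}X_s(t)\ge P(t)-H$. Since $P(t+1)\ge\sum_{s\in\cT}X_s(t+1)$,
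\[
\Delta P\ge\sum_{s\in\cT}(\Delta S_s+\Delta J_s)-H .
\]
A route outside $\cT$ is not selected, so it has $z_{s,i}\le1$ for all $i$. By (\ref{eq:profile}), it has $\Delta J_s\le0$. Therefore
\begin{equation}\label{eq:Phi}
\Delta\Phi\ge\sum_{s\in\cT}\Delta S_s-H .
\end{equation}

\emph{Step 2: deliveries increase $S_s$.} A delivery increases $S_s$ by $n$. A transmission over the first hop decreases it by $n$. Other transmissions leave it unchanged. An injection adds $n^2+n$, and an ACK subtracts $n^2+n$.

Let $o_f(t)$ be the number of outstanding packets of file $f$, taken to be zero before the file arrives. Then $\Delta o_f$ is the number of its injections minus the number of its ACKs. Put $u(t)=\sum_f(-\Delta o_f)^+$. The routes in $\cT$ make all the deliveries of the slot, and together they send at most $\nu_1+\tau+1$ packets over first hops. So (\ref{eq:Phi}) gives
\begin{equation}\label{eq:Phi2}
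\Delta\Phi\ge n\big(\Delta D-(n^2+n+\tau+1)\big)-(n^2+n)u(t)-H .
\end{equation}

\emph{Step 3: summation.} While a file has held packets, $o_f$ equals its window and so does not decrease. After the slot in which it injects its last packet, $o_f$ does not increase. Thus $o_f$ is unimodal and at most $\mathcal W$, and its current value plus all its past decrements is at most $\mathcal W$. Summing over files,
\[
\sum_fo_f(T)+\sum_{t<T}u(t)\le\mathcal WF(T).
\]
Moreover, $\Phi(0)=0$ and $\Phi(T)\le\sum_sS_s(T)\le(n^2+n)\sum_fo_f(T)$. Summing (\ref{eq:Phi2}) over $t<T$ and dividing by $n$ proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}(ii)]
Choose $n\ge\max\{\tau+1,(L+1)/\epsilon\}$ and $m_0=n(n+1)$. We have
\[
n^2\le K/L,\qquad n+\tau+1\le2n\le K/n,\qquad H\le(L-1)K .
\]
By the strong law of large numbers, $F(T)/T$ converges almost surely to a limit of at most $K/(m_0\mathcal W)$. Proposition \ref{prop} then gives
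\[
\limsup_T\frac{D(T)}T\le K\Big(\frac1L+\frac{L+1}n\Big)\le K\Big(\frac1L+\epsilon\Big).
\]
Packets arrive at rate $K\lambda$, so $\liminf_TQ(T)/T\ge\delta:=K(\lambda-1/L-\epsilon)>0$. For every $b$,
\[
Q(T)\le bN(T)+\sum_{t<T}A(t)\one\{A(t)>b\}.
\]
Choosing $b$ with $\eta(b)\le\delta/2$ yields $\liminf_TN(T)/T\ge\delta/(2b)$.
\end{proof}
\begin{remark}
The network grows as $\epsilon\to0$, but a loss already appears at modest size. Take $L=2$, $\tau=0$ and $n=3$, which gives $21$ two-hop routes. Proposition \ref{prop} reads $D(T)\le17T+4\mathcal WF(T)$. With one-packet windows and a mean file size of at least $84$ packets, every $\lambda\in(6/7,1]$ is unstable.
\end{remark}

\subsection{Stability below the Fraction $1/L$}
\begin{theorem}\label{th:lower}
Let the weights be linear, and let each source have its own destination and a fixed route of at most $L$ hops. Suppose that all windows equal one and that the numbers of arriving files have finite second moments. Suppose also that file sizes are independent of each other and of these numbers, and are geometric on $\{1,2,\dots\}$ with mean $m_s$ at source $s$. Tie-breaking and the order of service do not use the file sizes. Then
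\[
\sup_T\frac1T\sum_{t<T}\E[\qm(t)+N(t)]<\infty
\]
in each of the following cases, where $\epsilon>0$:
\begin{itemize}
\item[(i)] the windows are ACK-clocked and $(1+\epsilon)L\rho\in\cC$;
\item[(ii)] the windows are ingress-clocked and $(1+\epsilon)\rho\in\cC$.
\end{itemize}
\end{theorem}
\begin{proof}
We reveal whether a packet is the last of its file only when it is delivered, in case (i), or when it leaves the ingress queue, in case (ii). No earlier decision depends on this information, and the packet is the last one with probability $1/m_s$. Expectations below are conditional on the revealed history and on the transmissions of the current slot. Put $\beta_s=1-1/m_s$. The constant $C$ may change from line to line.

(i) Let $N_s$ be the number of active files of source $s$. Let $v_s$ be $q_{s,1}$ plus the number of these files that are waiting for an ACK. Each active file either has exactly one packet in the queues or is waiting for an ACK, so $N_s=v_s+\sum_{i\ge2}q_{s,i}$. By (\ref{eq:profile}) and induction, $w_{s,i}\ge-2r$ at all times. Since $v_s\le q_{s,1}+r\tau$, it follows that
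\begin{equation}\label{eq:sandwich}
q_{s,1}\le v_s\le N_s\le Lq_{s,1}+C .
\end{equation}
If $\theta_s$ packets of source $s$ are delivered in the slot, then
\[
\E[\Delta v_s]=\rho_s/m_s+\beta_s\theta_s-z_{s,1},\qquad \E[\Delta N_s]=(\rho_s-\theta_s)/m_s .
\]
Consider the Lyapunov function
\[
V=\frac12\sum_s\Big(v_s^2+\sum_{i\ge2}q_{s,i}^2+(m_s-1)N_s^2\Big).
\]
The increments of $v_s$, $q_{s,i}$ and $N_s$ have bounded second moments. Expanding the squares and using (\ref{eq:sandwich}),
\begin{align*}
\E[\Delta V]&\le C+\sum_s\Big[\rho_s\Big(\frac{v_s}{m_s}+\beta_sN_s\Big)-\beta_s\theta_s(N_s-v_s)-z_{s,1}(v_s-q_{s,1})-\sum_iz_{s,i}w_{s,i}\Big]\\
&\le C+\sum_sL\rho_sq_{s,1}-\sum_{s,i}z_{s,i}w_{s,i}.
\end{align*}
Lemma \ref{lem:weight}, applied to the load $L\rho$, bounds this by $C-c\,\qm$. Summing over time and using (\ref{eq:N}) proves the claim.

(ii) Now $m_s\E[\Delta q_{s,1}]=\rho_s-z_{s,1}$. For $V=\frac12\sum_s\big(m_sq_{s,1}^2+\sum_{i\ge2}q_{s,i}^2\big)$ we obtain
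\[
\E[\Delta V]\le C+\sum_s\rho_sq_{s,1}-\sum_{s,i}z_{s,i}w_{s,i}\le C-c\,\qm ,
\]
and we conclude in the same way.
\end{proof}

Theorem \ref{th:upper} applies in particular to one-packet windows, Bernoulli file arrivals and geometric sizes. The two bounds therefore match.
\begin{corollary}
Fix $L\ge2$ and $\tau\ge0$, and consider the systems of Theorem \ref{th:lower} with ACK-clocked windows. If $0<\phi<1/L$, then $N(t)$ is stable in every such system with $\rho\in\phi\,\cC$. If $\phi>1/L$, then $N(t)$ grows linearly in some such system with $\rho\in\phi\,\cC$.
\end{corollary}

\section{Conclusions}\label{sec:con}
With logarithmic weights, the separation of congestion control from scheduling does not depend on the ingress queue. It is enough that each file keeps a packet or an acknowledgment in flight. With linear weights, moving the clock of a one-packet window from the ingress queue to the destination can divide the throughput by the number of hops.

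The network that attains this loss uses links of several rates, and we have not determined the worst case for unit-rate conflict graphs or for the weights $x^\alpha$. Our results also leave open the CSMA implementation, and networks in which ACKs compete with data for the links.

\appendices
\section{Proof of Lemma \ref{lem:weight}}\label{app:weight}
Let $w^*$ be the weight of the chosen schedule. A simple path from a longest queue to $0$ has at most $I$ arcs, and their weights sum to $g(\qm)$. Any one link can be scheduled alone at rate $1$, so $w^*\ge g(\qm)/I$. If $\qm>0$, some arc of positive weight thus receives a positive rate. Its sending queue is nonempty and transmits a packet.

Let $\mu$ be arc rates that support $(1+\epsilon)\rho$. Multiplying the constraint at queue $i$ by $g(q_i)$ and summing gives
\[
(1+\epsilon)\sum_s\rho_sg(q_s)\le\sum_e\mu_ew_e\le w^* .
\]
An arc $e=(i,j)$ sends less than its rate only if $q_i<r$, and then $w_e\le g(r)$. So $\sum_ez_ew_e\ge w^*-rg(r)$. The left side of the inequality in the lemma is therefore at most $rg(r)-\frac{\epsilon}{1+\epsilon}w^*\le rg(r)-c\,g(\qm)$. \hfill$\square$

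\section{Proof of Lemma \ref{lem:work}}\label{app:work}
Let $p=\mathbb P(A(t)=0)$. We use two facts. First, since routing is acyclic, each packet is transmitted at most $I$ times. Second, if $Q(t)>0$, some packet is transmitted in one of the slots $t,\dots,t+\tau$. Indeed, if nothing is sent in the first $\tau$ of these slots, then (A) forces a MAC queue to be nonempty at time $t+\tau$, and Lemma \ref{lem:weight} applies.

Fix $\delta\in(0,1/2)$, and choose an integer $k\ge1$ with $\limsup_T\Pb(N>k)\le\delta$. Put $b_0=1$. For $j=0,\dots,k$, set $d_j=(\tau+1)(Ikb_j+1)$, and use (\ref{eq:tail}) to choose an integer $b_{j+1}>b_j$ such that
\[
Id_j\,p^{-d_j}\,\eta(b_{j+1})\le\frac{\delta}{k+1}.
\]
Let $\mathcal E_j(t)$ be the event that $N(t)\le k$, that no active file has size in $(b_j,b_{j+1}]$, and that some active file has size above $b_{j+1}$. Here the size of a file is its size on arrival. If $N(t)\le k$ and $Q(t)>kb_{k+1}$, then some active file is larger than $b_{k+1}$, and one of the $k+1$ intervals contains the size of no active file. So some $\mathcal E_j(t)$ occurs.

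Given $\mathcal E_j(t)$, with probability $p^{d_j}$ there is no arrival in the $d_j$ slots starting at $t$. In that case, a packet of a file larger than $b_{j+1}$ is transmitted in one of these slots. Otherwise $Q$ would stay positive and there would be at least $Ikb_j+1$ transmissions, whereas the files of size at most $b_j$ account for at most $Ikb_j$.

The expected number of transmissions of packets of files larger than $b_{j+1}$, before time $T+d_j$, is at most $I(T+d_j)\eta(b_{j+1})$. Each of them is counted for at most $d_j$ starting times $t$. Hence
\[
p^{d_j}\,T\,\Pb(\mathcal E_j)\le d_jI(T+d_j)\eta(b_{j+1}),
\]
and $\limsup_T\Pb(\mathcal E_j)\le\delta/(k+1)$. With $b=kb_{k+1}$, we conclude that $\limsup_T\Pb(Q>b)\le2\delta$. Since $\delta$ was arbitrary, $Q$ is stable.

Finally, if $Q(t)\le b$, the two facts above show that $d=(\tau+1)(Ib+1)$ slots without arrivals leave the system idle. Therefore $\liminf_T\Pb(\mathrm{idle})\ge(1-2\delta)p^d>0$. \hfill$\square$

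\end{document}
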